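\documentclass[10pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\vk}[1]{\boldsymbol{#1}}
\newcommand{\bG}{\overline{G}}
\newcommand{\oms}{\omega^{\mathrm{s}}}
\newcommand{\QED}{\hfill$\Box$\medskip}

\begin{document}

\centerline{\bf\Large The Worst Case of Gaussian Comparison under Random Scaling}
\medskip
\centerline{Claude. Autonomous unpublished manuscript}
\bigskip

\noindent{\bf Abstract}: Take two $n$-dimensional Gaussian vectors with $N(0,1)$ components whose correlations differ by at most $\delta$, and multiply their components by iid positive factors independent of them. For every law of the factors, we determine up to absolute constants the largest possible difference between the two probabilities of a rectangle. The correlation matrices are arbitrary and may be singular. Without scaling the order is $\min(1,\sqrt\delta\ln n)$. Weibull-type scaling lowers it to $\min(1,\sqrt{\delta\ln n})$, so that Berman's condition $\delta\ln n\to0$ suffices with no assumption of weak dependence. Bounded scaling with a power tail still requires $\delta\ln^2n\to0$. For symmetric rectangles, a dimension-free comparison holds if and only if the tail of the factors is dominatedly varying.

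\medskip
\noindent{\bf Key words}: Berman's inequality; Random scaling; Gaussian comparison; Anti-concentration; Dominated variation.

\medskip
\noindent{\bf AMS Classification}: Primary 60G15; Secondary 60G70, 60E15

\section{Introduction}

Most limit theorems for Gaussian extremes rest on comparing one covariance structure with another. Let $\vk X=(X_1,\ldots,X_n)$ and $\vk Y=(Y_1,\ldots,Y_n)$ be Gaussian vectors with $N(0,1)$ components and correlation matrices $(\lambda^{(1)}_{ij})$ and $(\lambda^{(2)}_{ij})$. The comparison method goes back to Slepian \cite{Slepian} and Berman \cite{Berman}; see \cite{LLR}. In the form due to Li and Shao \cite{LiShao}, Berman's inequality reads
\[
\PP(\vk X\le \vk u)-\PP(\vk Y\le \vk u)\le\frac1{2\pi}\sum_{i<j}\big|\arcsin\lambda^{(1)}_{ij}-\arcsin\lambda^{(2)}_{ij}\big|\exp\Big(-\frac{u_i^2+u_j^2}{2(1+\rho_{ij})}\Big),
\]
where $\rho_{ij}=|\lambda^{(1)}_{ij}|\vee|\lambda^{(2)}_{ij}|$. Hashorva and Weng \cite{HW} carried it over to randomly scaled vectors. Given a vector $\vk S$ of positive factors independent of $\vk X$ and $\vk Y$, they bounded
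\[
\Delta_{\vk S}(\vk u,\vk v)=\PP(-v_i<S_iX_i\le u_i,\ i\le n)-\PP(-v_i<S_iY_i\le u_i,\ i\le n)
\]
for large thresholds. Their factors are either iid copies of a variable $S$ or all equal to $S$. Their two model cases are a bounded factor with a power tail,
\begin{equation}\label{power}
S\le1,\qquad \PP(S>1-t)\sim c_1t^\tau,\quad t\downarrow0\qquad(c_1>0,\ \tau\ge0),
\end{equation}
and a Weibull-type factor,
\begin{equation}\label{weibull}
\PP(S>s)\sim c_1s^\alpha\exp(-c_2s^p),\quad s\to\infty\qquad(c_1,c_2,p>0,\ \alpha\in\mathbb R).
\end{equation}
Limit theorems for weakly dependent scaled sequences are given in \cite{HPW,HWc}.

These bounds are sums over all pairs, and they say little when many correlations are close to one. For such vectors one uses bounds in terms of $\delta=\max_{i,j}|\lambda^{(1)}_{ij}-\lambda^{(2)}_{ij}|$. Improving on \cite{CCK}, Chernozhukov, Chetverikov, Kato and Koike \cite[Proposition 2.1]{CCKK} proved for unscaled vectors that
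\begin{equation}\label{cckk}
|\Delta_{\vk S}(\vk u,\vk v)|\le C\sqrt\delta\,\ln n .
\end{equation}
By conditioning, \eqref{cckk} holds under every scaling. Rates nearly linear in $\delta$ are known under non-degeneracy assumptions \cite{FK,Lopes}, and recent work uses a gap between the correlations and $\pm1$ \cite{Gap} or another distance between the matrices \cite{LM}. These results exploit properties of the matrices, and none of them concerns the effect of the factors.

We ask whether the scaling itself improves \eqref{cckk}, and by how much. In particular, \eqref{cckk} requires $\delta\ln^2n\to0$. Are there scalings under which Berman's condition $\delta\ln n\to0$, or a weaker one, is enough for \emph{all} pairs of correlation matrices?

For iid factors with an arbitrary law we find the exact order of the worst case, in terms of an explicit functional of the tail. The two classes of \cite{HW} fall on opposite sides. Berman's condition is sharp under \eqref{weibull}, whereas $\delta\ln^2n\to0$ cannot be weakened under \eqref{power}. Every power of $\ln n$ between these two occurs for some law. For symmetric rectangles, heavier tails need still less, and the dimension drops out exactly under dominated variation.

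Section 2 states the main results, Section 3 applies them to particular scaling laws, and Section 4 contains the proofs.

\section{Main Results}

Let $n\ge2$ and $\delta\in(0,1]$. Except in Proposition \ref{common}, the factors $S_1,\ldots,S_n$ are iid copies of a random variable $S$ with values in $(0,\infty)$. Define
\[
\omega_n(\delta)=\sup|\Delta_{\vk S}(\vk u,\vk v)|,
\]
where the supremum runs over all $\vk u,\vk v\in(-\infty,\infty]^n$ and all pairs of $n\times n$ correlation matrices that differ entrywise by at most $\delta$. Let $\oms_n(\delta)$ be the same supremum restricted to symmetric rectangles, $\vk u=\vk v\in(0,\infty]^n$. It controls the law of $\max_i S_i|X_i|$.

Put $\bG(s)=\PP(S\ge s)$ and $\bG_n(s)=\bG(s)+1/n$. Two features of the tail matter. The first is the doubling exponent
\[
L_n=1\vee\sup_{s>0}\ln\frac{\bG(s)}{\bG_n(2s)}.
\]
The second is a sudden drop followed by steady decay. Call $(a,b)\in[1,\infty)^2$ a \emph{cliff} if $\delta ab\le1$ and, with $\rho=\sqrt{\delta b/a}$, there is $s>0$ such that
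\begin{equation}\label{cliff}
n\bG(s)\ge e^{a+b}\qquad\text{and}\qquad \bG\big(s(1+\rho+t)\big)\le e^{-b-at}\,\bG(s)\quad\text{for all }t\in[0,1].
\end{equation}
Let $K_n(\delta)$ be the supremum of $ab$ over all cliffs, and $K_n(\delta)=0$ if there are none.

\begin{theorem}\label{all}
There are absolute constants $c,C>0$ such that, for every law of $S$, every $n\ge2$ and every $\delta\in(0,1]$,
\[
c\Big(1\wedge\sqrt{\delta(\ln n+K_n(\delta))}\Big)\le\omega_n(\delta)\le C\Big(1\wedge\sqrt{\delta(\ln n+K_n(\delta))}\Big).
\]
\end{theorem}

The term $\ln n$ is forced by orthant probabilities, which no scaling changes. For symmetric rectangles it is replaced by $L_n$.

\begin{theorem}\label{sym}
For every law of $S$, every $n\ge2$ and every $\delta\in(0,1]$,
\[
c\Big(1\wedge\sqrt{\delta(L_n+K_n(\delta))}\Big)\le\oms_n(\delta)\le C\Big(1\wedge\sqrt{\delta(L_n+K_n(\delta))}\Big).
\]
Here $C$ is absolute. The constant $c>0$ is absolute if $L_n\ge8$, and otherwise depends only on the law of $S$.
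\end{theorem}

For comparison we also treat a single common factor.

\begin{proposition}\label{common}
Let $S_1=\cdots=S_n=S$, and suppose that $\ln S$ has a density bounded by $D$. Then
\[
c\big(1\wedge\sqrt{\delta\ln n}\big)\le\omega_n(\delta)\le C(1+D)\big(1\wedge\sqrt{\delta\ln n}\big)
\]
with absolute constants $c,C>0$.
\end{proposition}

\noindent{\bf Remarks}: a) Since $K_n(\delta)\le\frac14\ln^2n$, Theorem \ref{all} contains \eqref{cckk}. The law of $S$ may have atoms and gaps, and it may depend on $n$.

b) The product $ab$ has the following meaning. At a cliff, a block of suitable size contains about $e^b$ factors that are nearly tied for the largest. Independent noise of size $\sqrt\delta$ raises the best of their Gaussian partners by about $\sqrt{\delta b}$. The decay rate $a$ allows the maximum over many blocks to form at Gaussian level $\sqrt a$, where it fluctuates on the scale $1/\sqrt a$. The ratio of the two scales is $\sqrt{\delta ab}$. The upper bounds show that no correlation structure does worse than these block examples, up to a constant.

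\section{Applications}

In this section $\asymp$ holds uniformly in $n\ge2$ and $\delta\in(0,1]$, with constants depending only on the law of $S$. The factors are iid, and $\ln_+x=0\vee\ln x$. Our first application evaluates the worst case for four classes.

\begin{corollary}\label{classes}
\begin{itemize}
\item[(i)] Under \eqref{power},
\[
\omega_n(\delta)\asymp\oms_n(\delta)\asymp1\wedge\Big(\sqrt{\delta\ln n}+\sqrt\delta\,\ln_+(n\delta^{\tau/2})\Big).
\]
\item[(ii)] If $\bG(s)=\exp(1-(1-s)^{-\beta})$ for $0<s<1$, where $\beta\ge1$, then
\[
\omega_n(\delta)\asymp\oms_n(\delta)\asymp1\wedge\Big(\sqrt{\delta\ln n}+\delta(\ln n)^{1+1/\beta}\Big).
\]
\item[(iii)] Under \eqref{weibull}, $\omega_n(\delta)\asymp\oms_n(\delta)\asymp1\wedge\sqrt{\delta\ln n}$.
\item[(iv)] If $S$ is log-normal, then $\omega_n(\delta)\asymp1\wedge\sqrt{\delta\ln n}$ and $\oms_n(\delta)\asymp1\wedge\big(\sqrt\delta\,(\ln n)^{1/4}\big)$.
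\end{itemize}
\end{corollary}

Thus $\oms_n(\delta_n)\to0$ if and only if $\delta_n(\ln n)^\gamma\to0$, where $\gamma=2,\ 1+1/\beta,\ 1,\ 1/2$ in the four cases respectively. The unscaled case is (i) with $S=1$ and $\tau=0$.

Joint bounds on the maxima and minima of subsamples define rectangles. Hence, under \eqref{weibull}, any joint limit law for these statistics passes from one standard Gaussian triangular array to another whenever their correlations differ uniformly by $o(1/\ln n)$. This remains true when observations are deleted at random, independently of the arrays and the factors.

For $S$ uniform on $(0,1)$, independent factors require $\delta_n\ln^2n\to0$ by (i). A common factor requires only $\delta_n\ln n\to0$ by Proposition \ref{common}. The pairwise bounds of \cite[Theorem 2.1]{HW} rank the two models the other way round.

Our second application identifies the laws for which the dimension plays no role. The tail $\bG$ is \emph{dominatedly varying} if $\bG(s)\le D\,\bG(2s)$ for some finite $D$ and all $s>0$. This includes all regularly varying tails.

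\begin{corollary}\label{free}
If $\bG$ is dominatedly varying, then $\oms_n(\delta)\asymp\sqrt\delta$. If it is not, then $\lim_{n\to\infty}\oms_n(\delta)\ge c$ for every $\delta\in(0,1]$, where $c>0$ is absolute.
\end{corollary}

\section{Proofs}

We write $L=L_n$, $K=K_n(\delta)$ and $\sigma=\sqrt\delta$. The variables $W,Z_1,Z_2,\ldots$ are independent $N(0,1)$ and independent of everything else. Their density is $\varphi$ and their tail is $\overline\Phi$. Constants $c,C$ may change from line to line, and they are absolute until the proof of Corollary \ref{classes}. The definition of $L$ gives
\begin{equation}\label{double}
1\le L\le2\ln n,\qquad \bG(s)\le e^L\,\bG_n(2s),\qquad \bG_n(s)\le e^{2L}\,\bG_n(2s).
\end{equation}
If $\delta ab\le1$ and $a\ge1$, then $\rho\le1/a\le1$. So at a cliff $\bG_n(4s)\le2e^{-a-b}\bG(s)$, and two applications of \eqref{double} yield
\begin{equation}\label{ab}
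a+b\le4L+\ln2\le5L.
\end{equation}

In the next three lemmas, $\vk\xi=(\xi_i)_{i\in\mathcal I}$ is a finite Gaussian vector with $N(0,1)$ components and correlations $\lambda_{ij}$. The first lemma is Nazarov's argument \cite{Nazarov}, in the form that keeps track of the levels; compare \cite[Lemma 2]{CCKn}.

\begin{lemma}\label{naz}
For real $y_i$ and $\theta>0$,
\[
\PP\Big(\vk\xi\le\vk y,\ \ \xi_i\ge y_i-\frac\theta{1\vee y_i}\text{ for some }i\Big)\le2\theta.
\]
\end{lemma}

\noindent\textsc{Proof of Lemma \ref{naz}} Let $F$ be the distribution function of $\vk\xi$. It depends continuously on the correlation matrix, so we may assume that this matrix is non-singular. By independence of the regression residuals, the event
\[
\{\xi_i>y_i,\ \ \xi_j-y_j\le\lambda_{ij}(\xi_i-y_i)\text{ for all }j\ne i\}
\]
has probability $\partial_iF(\vk y)\overline\Phi(y_i)/\varphi(y_i)$. On it, $i$ is the unique maximiser of $\xi_j-y_j$, so these events are disjoint. As $\varphi(y)/\overline\Phi(y)\le2(1\vee y)$, we get $\sum_i\partial_iF(\vk y)/(1\vee y_i)\le2$ for every $\vk y$. Integrate along $y_i(t)=y_i-t/(1\vee y_i)$, $0\le t\le\theta$, using $1\vee y_i(t)\le1\vee y_i$. \QED

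The second lemma says that a component close to a high threshold usually comes with many others a little further from theirs. It is in the spirit of the multiple peaks phenomenon \cite{DEZ}.

\begin{lemma}\label{gap}
Let $0<8\theta\le t\le y$, and let $\nu$ be a finite measure on $\mathcal I\times[y,\infty)$. Put
\[
H_0=\nu\{(i,x):|x-\xi_i|\le\theta\},\qquad H(r)=\nu\{(i,x):x-\xi_i\le r\}.
\]
Then $\EE\big(H_0/H(t)\big)\le16(\theta/t)e^{-ty/8}$, where $0/0=0$.
\end{lemma}

\noindent\textsc{Proof of Lemma \ref{gap}} Fix $(i,x)$ with $x\ge y$, and let $\varepsilon>0$ and $r\in[t/4,3t/8]$. With $\vk\lambda_i=(\lambda_{ij})_j$, the Cameron--Martin formula reads
\[
\EE f(\vk\xi)=\EE\big(f(\vk\xi+r\vk\lambda_i)e^{-r\xi_i-r^2/2}\big).
\]
Take $f(\vk\xi)=\mathbb I(|x-\xi_i|\le\theta)/(\varepsilon+H(t))$. The shift moves each component by at most $r$, so the shifted value of $H(t)$ is at least $H(t/2)$. If $|x-\xi_i-r|\le\theta$, then $x-\xi_i\le t/2$, hence $\xi_i\ge y/2$ and $e^{-r\xi_i}\le e^{-ty/8}$. Averaging over $r$ gives
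\[
\EE\frac{\mathbb I(|x-\xi_i|\le\theta)}{\varepsilon+H(t)}\le\frac{16\theta}te^{-ty/8}\,\EE\frac{\mathbb I(x-\xi_i\le t/2)}{\varepsilon+H(t/2)}.
\]
Integrate with respect to $\nu$ and let $\varepsilon\downarrow0$. \QED

The scaling enters through the third lemma. Its second part bounds the expected \emph{number} of components close to their thresholds.

\begin{lemma}\label{ties}
Let $\mathcal I\subset\{1,\ldots,n\}$, let $\vk\xi$ be independent of $\vk S$, and put $B_i=w_i/S_i$ with real $w_i$.

a) For every $\theta>0$,
\begin{equation}\label{dens}
\PP(\xi_j\le B_j+\theta\text{ for all }j,\ \ \xi_i\ge B_i-\theta\text{ for some }i)\le C\theta\sqrt L.
\end{equation}

b) Let $g\in(0,1]$, $M\ge1$ and $0<\theta\le gy/32$. Let $A\subset(0,\infty)$ be a Borel set on which $\bG(s)\le M\bG_n((1+g)s)$. Then
\[
N:=\sum_i\PP\big(S_i\in A,\ B_i\ge y,\ |B_i-\xi_i|\le\theta,\ \xi_j\le B_j+\theta\text{ for all }j\ne i\big)
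\]
satisfies both
\begin{align}
N&\le CM\frac\theta{gy}e^{-gy^2/32},\label{N1}\\
N&\le CM\theta\sqrt L.\label{N2}
\end{align}
\end{lemma}

\noindent\textsc{Proof of Lemma \ref{ties}} We prove \eqref{N1}, \eqref{dens} and \eqref{N2} in this order. Use the notation of Lemma \ref{gap} with $t=gy/4$ and $\nu(i,dx)=\PP(S_i\in A,B_i\ge y,B_i\in dx)$. Put $p_i=\PP(B_i\le\xi_i-\theta\mid\vk\xi)$ and $Q=\sum_ip_i$. The $B_j$ are independent, ties $B_j=\xi_j-\theta$ have probability zero, and $\prod_{j\ne i}(1-p_j)\le e^{1-Q}$. Hence
\begin{equation}\label{NH}
N\le\EE\big(H_0e^{1-Q}\big).
\end{equation}

Fix $\vk\xi$, and suppose that $S_i\in A$, $B_i\ge y$ and $B_i-\xi_i\le t$. Then
\[
\xi_i-\theta\ge B_i-2t\ge(1-g/2)B_i\ge B_i/(1+g)>0.
\]
Thus $(1+g)S_i\ge s_i:=w_i/(\xi_i-\theta)$. Since $\bG(s_i)=p_i$, it follows that $\bG(S_i)\le M(p_i+1/n)$. For any law, $\PP(\bG(S)\le q)\le q$. Summing over $i$, we obtain
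\begin{equation}\label{HQ}
H_0\le H(t)\le M(1+Q).
\end{equation}
Therefore $e^{1-Q}\le e/(1+Q)\le eM/H(t)$, and \eqref{N1} follows from \eqref{NH} and Lemma \ref{gap}.

For \eqref{dens} we may assume $\theta\le1/8$. Put $y=6\sqrt L$. By \eqref{N1} with $A=(0,\infty)$, $g=1$ and $M=e^L$, indices $i$ with $B_i\ge y$ contribute at most $C\theta$. By Lemma \ref{naz}, applied given $\vk S$ with $y_j=B_j+\theta$, the other indices contribute at most $4\theta(y+1)$.

For \eqref{N2}, retain each index independently with probability $1/4$. Let $\mathcal A$ be the event in \eqref{dens} for the retained indices, so that $\PP(\mathcal A)\le C\theta\sqrt L$. Put $q_i=\PP(S_i\in A,B_i\ge y,|B_i-\xi_i|\le\theta\mid\vk\xi)$, so that $\sum_iq_i=H_0$. Almost surely,
\begin{align*}
\PP(\mathcal A\mid\vk\xi)&\ge\prod_i\Big(1-\frac{p_i}4\Big)-\prod_i\Big(1-\frac{p_i+q_i}4\Big)\\
&\ge e^{-Q/2}\big(1-e^{-H_0/4}\big)\ge\tfrac15e^{-Q/2}(1\wedge H_0).
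\end{align*}
By \eqref{HQ}, $H_0\le M(1+Q)(1\wedge H_0)\le2Me^{Q/2}(1\wedge H_0)$. Now \eqref{NH} gives $N\le10eM\,\PP(\mathcal A)$. \QED

\noindent\textsc{Proof of Theorems \ref{all} and \ref{sym}, upper bounds} Put $\kappa=2\ln n+K$ for Theorem \ref{all} and $\kappa=L+K$ for Theorem \ref{sym}. In both cases $\kappa\ge L$ and $\kappa>K$. We may assume that $\delta\kappa\le1$ and, by monotone convergence, that all thresholds are finite. Define the $2n$-vectors
\[
\vk\xi=(\vk X,-\vk X),\qquad\vk\eta=(\vk Y,-\vk Y),\qquad\vk B=\big((u_i/S_i)_i,(v_i/S_i)_i\big).
\]
Lemma \ref{ties} will always be applied to their two halves separately, which costs a factor $2$.

The vectors $\vk\xi+\sigma W\vk1$ and $\vk\eta+\sigma\vk Z$ have the same variances, and each covariance of the first is at least the corresponding covariance of the second. By Slepian's inequality \cite{Slepian}, the distribution function of the first dominates that of the second. (Adding a common variable in order to use Slepian's inequality is a classical device; see, e.g., \cite{MY}.) Consequently
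\begin{equation}\label{slep}
\PP(\vk\eta\le\vk B)-\PP(\vk\xi\le\vk B)\le T_1+T_2,
\end{equation}
where
\[
T_1=\PP(\vk\eta\le\vk B,\ \vk\eta+\sigma\vk Z\not\le\vk B),\qquad T_2=\PP(\vk\xi+\sigma W\vk1\le\vk B,\ \vk\xi\not\le\vk B).
\]
Using \eqref{dens} with $\theta=\sigma|W|$, we get $T_2\le C\sigma\sqrt L$. As $\vk X$ and $\vk Y$ can be interchanged, it remains to prove $T_1\le C\sigma\sqrt\kappa$.

Let $z$ run over $2,4,8,\ldots$. Put $I_2=(0,4]$ and $I_z=(z,2z]$ for $z\ge4$, so that $\PP(Z_i\in I_z)\le4e^{-z^2/2}$. Put also
\[
\theta_z=2\sigma z,\qquad y_z=\begin{cases}256\sqrt\kappa/z,&z\le2\sqrt\kappa,\\32\theta_z,&z>2\sqrt\kappa.\end{cases}
\]
On the event defining $T_1$ we have $\vk\eta\le\vk B$, and there is a pair $(i,z)$ with $Z_i\in I_z$ and $0\le B_i-\eta_i\le\theta_z$. We distinguish three kinds of pairs.

\emph{Case 1: $B_i\ge y_z$.} We claim that
\begin{equation}\label{high}
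\sum_i\PP(\vk\eta\le\vk B,\ B_i\ge y_z,\ B_i-\eta_i\le\theta_z)\le Ce^{z^2/4}\theta_z\sqrt\kappa.
\end{equation}
For $z>2\sqrt\kappa$ this is \eqref{N2} with $A=(0,\infty)$, $g=1$ and $M=e^L\le e^{z^2/4}$.

For $z\le2\sqrt\kappa$ take $b=z^2/4$, $a=\kappa/b$ and $\rho=\sigma\sqrt{b/a}$. Then $a,b\ge1$, $\delta ab\le1$, $y_z=128\sqrt a$ and $\theta_z=\rho y_z/32$. Since $ab>K$, the pair $(a,b)$ is not a cliff. So for every $s>0$ there is $t\in[0,1]$ with
\[
\bG(s)\le e^{b+at}\,\bG_n\big(s(1+\rho+t)\big);
\]
take $t=1$ if the first condition in \eqref{cliff} fails. Put $g_0=\rho$ and $g_k=k/a$ for integers $1\le k\le a$. All these numbers lie in $[\rho,1]$. Choosing $k=\lfloor at\rfloor$ shows that the sets
\[
A_k=\{s:\bG(s)\le e^{b+k+1}\bG_n((1+g_k)s)\},\qquad0\le k\le a,
\]
cover $(0,\infty)$. Apply \eqref{N2} to $A_0$ and \eqref{N1} to the others. The left side of \eqref{high} is then at most
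\[
Ce^b\theta_z\Big(\sqrt L+\sqrt a\sum_{k\ge1}e^{k-512k}\Big),
\]
which proves the claim. Since $\vk Z$ is independent of $(\vk\eta,\vk B)$, Case 1 contributes at most $C\sigma\sqrt\kappa\sum_zze^{-z^2/4}\le C\sigma\sqrt\kappa$.

\emph{Case 2: $B_i<y_z$ and $z\le2\sqrt\kappa$.} Here $1\vee B_i\le y_z$, so $\theta_z\le512\sigma\sqrt\kappa/(1\vee B_i)$. A single application of Lemma \ref{naz}, given $\vk S$, bounds the contribution of all such pairs by $1024\sigma\sqrt\kappa$.

\emph{Case 3: $B_i<y_z$ and $z>2\sqrt\kappa$.} In Theorem \ref{all} we have $n\le e^{z^2/4}$. Since $\eta_i$ has density at most $1$, the union bound gives a contribution of at most $\sum_z8ne^{-z^2/2}\theta_z\le C\sigma$.

In Theorem \ref{sym} we have $B_{n+i}=B_i>0$, and therefore $\PP(\vk\eta\le\vk B\mid\vk S,\vk Z)\le\min_jB_j$. Let
\[
\mu(x)=1+\sum_{i\le n}\PP(B_i\le x)=\sum_{i\le n}\bG_n(u_i/x).
\]
By \eqref{double}, $\mu(2x)\le e^{2\kappa}\mu(x)$. With $m=\lfloor z^2/(8\kappa)\rfloor$ and $x=2^{-m}y_z$, this gives $\mu(y_z)\le e^{z^2/4}\mu(x)$. Hence
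\[
\sum_{i\le n}\PP(B_i<y_z,\ B_j>x\text{ for all }j\le n,\ j\ne i)\le\mu(y_z)e^{2-\mu(x)}\le e\,\frac{\mu(y_z)}{\mu(x)}\le e^{1+z^2/4}.
\]
Splitting according to whether $\min_jB_j\le x$, we bound the contribution of a given $z$ by
\[
x+8e^{-z^2/2}y_z\,e^{1+z^2/4}\le C\sigma z\big(2^{-z^2/(8\kappa)}+e^{-z^2/4}\big).
\]
The sum over dyadic $z>2\sqrt\kappa$ is at most $C\sigma\sqrt\kappa$. \QED

\noindent\textsc{Proof of Theorems \ref{all} and \ref{sym}, lower bounds} Examples of dimension less than $n$ are admissible, since we can append independent components with infinite thresholds. By monotonicity in $\delta$, we may assume $\delta\le1/2$ in Steps 1 and 2. The basic example is
\begin{equation}\label{pair}
X_i=W,\qquad Y_i=\sqrt{1-\gamma}\,W+\sqrt\gamma\,Z_i,\qquad i\le m,
\end{equation}
whose correlations differ by $\gamma$. Put $S^*=\max_{i\le m}S_i$. Keeping only an index that attains $S^*$, we see that
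\begin{equation}\label{mono}
\PP(\max_iS_i|Y_i|\le u\mid\vk S)\le\PP(S^*|W|\le u\mid\vk S)=\PP(\max_iS_i|X_i|\le u\mid\vk S).
\end{equation}

We also need a sampling estimate. Suppose that $d\ge7$, $q>0$, $\bG(s)\ge e^dq$ and $\bG(s')\le q$. Let $m=\lfloor1/(4q)\rfloor$, so that $m\ge1/(8q)$. Then
\begin{equation}\label{good}
\PP\big(S^*<s',\text{ and at least }e^{d/2}\text{ of }S_1,\ldots,S_m\text{ are}\ge s\big)\ge1/4.
\end{equation}
Indeed, $\PP(S^*\ge s')\le1/4$. The count is binomial with mean at least $e^d/8\ge2e^{d/2}$, and by Chebyshev's inequality it reaches half its mean with probability at least $1/2$.

\emph{Step 1: $\omega_n(\delta)\ge c(1\wedge\sqrt{\delta\ln n})$.} Take $m=n$, $\gamma=\delta$, $u_i=0$ and $v_i=\infty$. Then $\Delta_{\vk S}=\PP(Y_1\le0<\max_iY_i)$. The event $\{|Z_1|\le1,\ \max_{2\le i\le n}Z_i\ge1+\sqrt{\ln n}\}$ has probability at least $c$, uniformly in $n\ge2$. On it, $Y_1\le0<\max_iY_i$ holds when $\sqrt{1-\delta}\,W$ falls in an interval of length at least $\sigma\sqrt{\ln n}$ with right endpoint in $[-1,1]$. The claim follows.

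\emph{Step 2: $\oms_n(\delta)\ge c(1\wedge\sqrt{\delta L})$.} Let $2\le J\le m\le n$, and let $\mathcal G$ be the event that $S^*<2s$ and at least $J$ of the $m$ factors are $\ge s$. The range $R_J$ of $Z_1,\ldots,Z_J$ satisfies $R_J/\sqrt{\ln J}\to2\sqrt2$ in probability. So there is an absolute $\varepsilon\in(0,1)$ with $\PP(R_J\le2\varepsilon\sqrt{\ln J})\le1/12$ for all $J\ge2$.

Take $\gamma=\delta$, $x=\varepsilon(1\wedge\sqrt{\delta\ln J})$ and $u=sx$. On $\mathcal G$, the right side of \eqref{mono} is at least $\PP(|W|\le x/2)\ge x/3$. Conditioning on $\vk Z$ shows that the left side is at most
\[
\PP(\max_{i\le J}|Y_i|\le x)\le2x\,\PP(R_J\le2x/\sigma)\le x/6.
\]
Using \eqref{mono} off $\mathcal G$, we obtain $\oms_n(\delta)\ge\PP(\mathcal G)x/6$.

If $L\ge8$, choose $s$ with $\bG(s)\ge e^{L-1}\bG_n(2s)$. Apply \eqref{good} with $d=L-1$, $s'=2s$ and $q=\bG_n(2s)$. Then $m\le n$, and $J=\lceil e^{d/2}\rceil$ gives the claim with an absolute constant. If $L<8$, take $m=J=2$ and a fixed $s$ with $\PP(s\le S<2s)>0$. The constant then depends on the law of $S$.

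\emph{Step 3: cliffs.} Let $b_0\ge64$ be a sufficiently large absolute constant. A cliff with $a\wedge b\le b_0$ has $ab\le5b_0L\le10b_0\ln n$ by \eqref{ab}, so it is covered by Steps 1 and 2. Since $\omega_n\ge\oms_n$, it remains to prove
\[
\oms_n(\delta)\ge c\vartheta,\qquad\vartheta:=\sqrt{\delta ab}\le1,
\]
for a cliff with $a,b>b_0$. Take $s$ from \eqref{cliff} and put
\[
x=\sqrt a/2,\quad\ell=x\rho=\sqrt{\delta b}/2,\quad x'=x+\ell,\quad u=sx',\quad\psi=\varphi(x)/x.
\]
Use \eqref{pair} with $\gamma=64\delta<1$ and $m=\lfloor1/(4q)\rfloor$, where $q=e^{-b}\bG(s)$. Let $p_X$ and $p_Y$ be the probabilities that $\max_iS_i|X_i|$ and $\max_iS_i|Y_i|$ exceed $u$.

We first bound $p_X$. If $|W|=w<x$, an exceedance requires $S^*\ge s(1+\rho+t)$ with $t=1-w/x$. By \eqref{cliff}, this has probability at most $e^{-at}=e^{-4x(x-w)}$. Also $\varphi(w)\le\varphi(x)e^{x(x-w)}$. Hence
\[
p_X\le2\overline\Phi(x)+\frac{2\varphi(x)}{3x}\le3\psi.
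\]

Next we bound $p_Y-p_X$ from below. Let $\mathcal G$ be the event in \eqref{good} with $d=b$ and $s'=s(1+\rho)$, and put $J=\lceil e^{b/2}\rceil$. On $\mathcal G$, the conditional exceedance probability is at most $\PP(|W|>x)$ for $\vk X$. For $\vk Y$ it is at least $\PP(\max_{i\le J}|Y_i|>x')$.

Given $Y_1=y\in[0,x']$, the variable $Z_1$ is normal with mean $\sqrt\gamma\,y\le8\sqrt{\delta a}\le1$. So $Z_1\le1$ with conditional probability at least $1/2$. Independently, $\max_{2\le i\le J}Z_i\ge1+\sqrt b/2$ with probability at least $1/2$, if $b_0$ is large. When both events occur, $\max_{i\le J}Y_i\ge Y_1+8\ell$. The same argument applies to $-\vk Y$, and $x'-8\ell\ge0$ because $\rho\le1/64$. Therefore
\begin{align*}
\PP(\max_{i\le J}|Y_i|>x')&\ge\PP(|W|>x')+\tfrac12\PP(x'-8\ell<W\le x')\\
&\ge\PP(|W|>x')+4\,\PP(x<W\le x')\\
&\ge\PP(|W|>x)+2\ell\varphi(x').
\end{align*}
Here $x\ell=\vartheta/4$ and $\ell^2\le1/4$, so $\varphi(x')\ge\varphi(x)/2$ and $2\ell\varphi(x')\ge\vartheta\psi/4$. Together with \eqref{mono} and \eqref{good}, this gives $p_Y\ge p':=p_X+\vartheta\psi/16$.

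Finally, take $k=\lfloor1/(8\psi)\rfloor$ independent copies of this example. We have $1/(16\psi)\le k\le e^a$, so the total dimension is $km\le e^{a+b}/\bG(s)\le n$. As $kp'\le4k\psi\le1/2$,
\[
\oms_n(64\delta)\ge(1-p_X)^k-(1-p')^k\ge k(p'-p_X)/2\ge\vartheta/512.
\]
Linear interpolation between the two correlation matrices gives $\oms_n(64\delta)\le64\,\oms_n(\delta)$, which completes the proof. \QED

\noindent\textsc{Proof of Proposition \ref{common}} Step 1 above does not involve the factors, so it gives the lower bound. Inequality \eqref{slep} also remains valid, now with $\vk B=\vk w/S$ and $\vk w=(\vk u,\vk v)$. We show that the probability in \eqref{dens}, for the full $2n$-vector, is at most $C(1+D)\theta$. Taking $\theta=\sigma\max_j|Z_j|$ in $T_1$ and $\theta=\sigma|W|$ in $T_2$ then finishes the proof.

We may assume $\theta\le1/4$. By Lemma \ref{naz}, indices with $B_i<1$ contribute at most $8\theta$. For the other indices fix $\vk\xi$, and let $s<s'$ be two values of $S$ for which the event occurs through such an index. If $i$ is the index at $s$, then $w_i/s\ge1$ and $w_i/s-\theta\le\xi_i\le w_i/s'+\theta$. Thus $1-s/s'\le2\theta$, and $\ln(s'/s)\le4\theta$. So these values of $S$ have probability at most $4D\theta$. \QED

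\noindent\textsc{Proof of Corollary \ref{classes}} Constants may now depend on the law of $S$. Suppose that, for some $D,h\ge1$,
\begin{equation}\label{env}
\bG(s)\le De^{ht}\,\bG_n((1+t)s),\qquad s>0,\ t\in[0,1].
\end{equation}
Then $L\le h+\ln D$. At a cliff we have $\bG_n((1+\rho)s)\le2e^{-b}\bG(s)$, so $b\le\ln(2D)+h\rho$. By \eqref{ab}, $ab\le5L\ln(2D)+h\sqrt{\delta ab}$. Using either $\delta ab\le1$ or $h\sqrt{\delta ab}\le(\delta h^2+ab)/2$, we find
\begin{equation}\label{Kenv}
K\le10L\ln(2D)+h\wedge(\delta h^2).
\end{equation}
In (i) and (ii), $L\ge1\vee\ln(n\bG(3/4))$, so $L\asymp\ln n$.

(i) We have $\bG(1-t)\asymp t^\tau$ for $0<t<1$. Consider a cliff at $s$; necessarily $s\le1$. If $1-s>2\rho$, then $1-s(1+\rho)\ge(1-s)/2$. This forces $b\le C$, and so $ab\le C\ln n$. Otherwise $e^{a+b}\le Cn\rho^\tau\le Cn(\delta b)^{\tau/2}$, whence $a+b\le2\ln_+(n\delta^{\tau/2})+C$.

Conversely, let $s=1-\sigma/3$, so that $s(1+\sigma)>1$. Then $a=b=\sigma^{-1}\wedge\frac12\ln(n\bG(s))$ is a cliff whenever this number is at least $1$. Hence $\sqrt K\ge\big(\sigma^{-1}\wedge\frac12\ln_+(n\delta^{\tau/2})\big)-C$. The constant is absorbed by $\sqrt L$.

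(ii) The function $R=-\ln\bG$ is convex, and $R'=\beta(1+R)^{1+1/\beta}$ on $(0,1)$. So $R\wedge\ln n$ is Lipschitz with constant $h=\beta(1+\ln n)^{1+1/\beta}$, and \eqref{env} holds with $D=1$. The upper bound follows from \eqref{Kenv}.

For the lower bound choose $s$ with $R(s)=\frac12\ln n$. By convexity, $R(s(1+t))\ge R(s)+h't$ for $t\ge0$, where $h'=c(\ln n)^{1+1/\beta}$. Decreasing $c$, we may assume $h'\le\frac1{16}\ln^2n$. Put $a=b=(h'\sigma)\wedge\sigma^{-1}$, so that $a\le\sqrt{h'}\le\frac14\ln n$. If $a\ge1$, this pair is a cliff and $\sqrt{\delta K}\ge1\wedge(h'\delta)$. If $a<1$, then $h'\delta<\sigma\le\sqrt{\delta L}$.

(iii) Here $\bG(s)\asymp(1+s)^\alpha\exp(-c_2s^p)$ for all $s>0$. Inequality \eqref{env} is trivial when $\bG(s)\le1/n$, and otherwise $s^p\le C\ln n$. Thus it holds with $D=C$ and $h=C\ln n$, giving $L+K\le C\ln n$. Choosing $s$ with $c_2(2s)^p=\ln n$ gives $L\ge(1-2^{-p}-o(1))\ln n$.

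(iv) The hazard rate of $\ln S$ at $x$ is of order $x$ for large $x$, and it is bounded on every left half-line. The $(1-1/n)$-quantile of $\ln S$ is of order $\sqrt{\ln n}$ for large $n$. So \eqref{env} holds with $D=1$ and $h=C\sqrt{\ln n}$. Choosing $s$ with $\bG(2s)=1/n$ gives $L\ge c\sqrt{\ln n}$.

In each case the assertion now follows from Theorems \ref{all} and \ref{sym}. \QED

\noindent\textsc{Proof of Corollary \ref{free}} Under dominated variation $L_n$ is bounded in $n$. By \eqref{ab}, $K_n(\delta)$ is then bounded in $n$ and $\delta$, and Theorem \ref{sym} gives $\oms_n(\delta)\asymp\sqrt\delta$. Otherwise $L_n\uparrow\infty$, because $\bG_n\downarrow\bG$. Since $\oms_n(\delta)$ is non-decreasing in $n$, the lower bound of Theorem \ref{sym}, with its absolute constant, gives the second assertion. \QED

\begin{thebibliography}{99}\small
\bibitem{Berman} S. M. Berman. Limit theorems for the maximum term in stationary sequences. \emph{Ann. Math. Statist.} 35 (1964), 502--516.
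\bibitem{CCK} V. Chernozhukov, D. Chetverikov and K. Kato. Comparison and anti-concentration bounds for maxima of Gaussian random vectors. \emph{Probab. Theory Related Fields} 162 (2015), 47--70.
\bibitem{CCKn} V. Chernozhukov, D. Chetverikov and K. Kato. Detailed proof of Nazarov's inequality. arXiv:1711.10696.
\bibitem{CCKK} V. Chernozhukov, D. Chetverikov, K. Kato and Y. Koike. Improved central limit theorem and bootstrap approximations in high dimensions. \emph{Ann. Statist.} 50 (2022), 2562--2586.
\bibitem{DEZ} J. Ding, R. Eldan and A. Zhai. On multiple peaks and moderate deviations for the supremum of a Gaussian field. \emph{Ann. Probab.} 43 (2015), 3468--3493.
\bibitem{FK} X. Fang and Y. Koike. High-dimensional central limit theorems by Stein's method. \emph{Ann. Appl. Probab.} 31 (2021), 1660--1686.
\bibitem{HPW} E. Hashorva, Z. Peng and Z. Weng. Limit properties of exceedances point processes of scaled stationary Gaussian sequences. arXiv:1310.5260.
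\bibitem{HW} E. Hashorva and Z. Weng. Berman's inequality under random scaling. arXiv:1309.6136.
\bibitem{HWc} E. Hashorva and Z. Weng. Limit laws for maxima of contracted stationary Gaussian sequences. arXiv:1312.2151.
\bibitem{LLR} M. R. Leadbetter, G. Lindgren and H. Rootz\'en. \emph{Extremes and Related Properties of Random Sequences and Processes}. Springer, 1983.
\bibitem{LiShao} W. V. Li and Q.-M. Shao. A normal comparison inequality and its applications. \emph{Probab. Theory Related Fields} 122 (2002), 494--508.
\bibitem{Lopes} M. E. Lopes. Central limit theorem and bootstrap approximation in high dimensions: near $1/\sqrt n$ rates via implicit smoothing. \emph{Ann. Statist.} 50 (2022), 2492--2513.
\bibitem{LM} M. E. Lopes and R. Masini. High-dimensional Gaussian and bootstrap approximation: near $1/\sqrt n$ rates with general covariance. arXiv:2611.17923.
\bibitem{MY} Y. Mittal and D. Ylvisaker. Limit distributions for the maxima of stationary Gaussian processes. \emph{Stochastic Process. Appl.} 3 (1975), 1--18.
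\bibitem{Nazarov} F. Nazarov. On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 1807, Springer, 2003, 169--187.
\bibitem{Slepian} D. Slepian. The one-sided barrier problem for Gaussian noise. \emph{Bell System Tech. J.} 41 (1962), 463--501.
\bibitem{Gap} \emph{High-dimensional Gaussian approximation over rectangles under a pairwise correlation gap}. Preprint, arXiv:2612.39623.
\end{thebibliography}

\end{document}
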